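# Recovery of the time of hatching and of the temperature history from larval lengths alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entomological estimates of the time since death take the temperature at the scene as an input, although it is rarely recorded before the body is found. We prove that this input can be dispensed with. Suppose that feeding larvae follow the differential equation model of Pigoli et al. (2017), each at its own random speed. Then the distribution of their lengths on a single occasion determines both the hatching time and the whole temperature history, which may be any function of bounded variation. This holds for analytic sigmoidal growth laws whose limiting size varies strictly with temperature, and for a generic smooth growth law. It fails for the degree-hour model. A minimum distance estimator is uniformly consistent, and it is root-$n$ consistent when the history is known up to finitely many calibration coefficients. For an arbitrary Lipschitz history the rate is logarithmic. For the classical growth curves we show that the minimax rate is then $(\log n)^{-2+o(1)}$.

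## 1 Introduction

The age of the blow fly larvae found on a body gives a lower bound for the time since death. Since larvae develop faster in warm conditions, their size is converted into an age by means of the temperatures they experienced. These temperatures have to be reconstructed afterwards, a step that Charabidze and Hedouin (2019) call the weak point of forensic entomology.

The usual conversion is the accumulated degree hours (ADH) model, in which temperature changes only the speed at which one growth curve is traversed. Pigoli et al. (2017) allow the shape of the curve to depend on temperature as well. They combine constant-temperature curves through a differential equation and choose the hatching time that reproduces the mean observed length. The temperature profile must still be supplied. In their second case study the fitted curve did not reach the observed lengths, and they suggest that the larvae may have been warmer than the reconstruction indicated. Other work propagates an assumed temperature error (Reibe et al., 2009) or improves the reconstruction from weather stations (Wydra et al., 2024). All these methods obtain the temperature from an external source.

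Here we show that it can be obtained from the larvae. Members of a cohort share one temperature history but respond to it at different speeds, so each quantile of the length distribution weights the past differently. We prove that the quantiles together determine the history and its duration, and we find how accurately the duration can be estimated. The information comes from the dependence of the *shape* of the growth curve on temperature. It is therefore present in the model of Pigoli et al. and absent from the ADH model. We know of no earlier identification result for larval age under an unknown temperature history.

From a mathematical perspective, the task is to recover the input $u$ of a nonlinear equation $x'=\lambda F(x,u)$ from the final state, given as a function of $\lambda$. For linear equations this is Laplace inversion, which Shankar and Howard (2012) use in a model of memory. A related idea in geology is to infer cooling histories from a spread of diffusion rates (Lovera et al., 1989). For Riccati equations the task resembles the Borg–Marchenko problem of inverse spectral theory. From the treatment of that problem by Simon (1999) we borrow the plan of writing the data as a Laplace transform up to an exponentially small error.

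The main difficulty is that a general growth law has no underlying linear equation and no spectral theory. We overcome this by linearising the flow separately at each temperature and controlling the changes of coordinates in a Banach algebra of measures. Section 2 gives the model and the estimator, Section 3 treats two explicit cases, and Section 4 states the theorems. Assumptions are collected in the Appendix, and all proofs are in the Supplementary Material that follows it.

## 2 Model and methods

### 2.1 The growth process

*Differential equation model.* Temperatures lie in $I=[T_-,T_+]$ and are measured in kelvin, so that $T_->0$. Larvae hatch at length $\ell_0>0$ and are still feeding at length $\ell^*>\ell_0$. Let $L_T$ be the growth curve at constant temperature $T$. In the model of Pigoli et al. (2017), the growth rate at length $x$ is
$$f(x,T)=L_T'\circ L_T^{-1}(x),\qquad (x,T)\in\mathcal R=[\ell_0,\ell^*]\times I .$$
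We call $f$ the *growth law*. So that solutions are always defined, we set $f(x,T)=f(\ell^*,T)$ for $x>\ell^*$.

A *scene* is a pair $\theta=(H,T)$. Here $H>0$ is the time from hatching to collection, and $T(r)\in I$ is the temperature $r$ hours before collection, for $0\le r\le H$. The function $T$ has bounded variation, so jumps are allowed, as when a body is moved. Histories that agree almost everywhere are identified.

*Individual tempo.* Following Sharpe et al. (1977), we multiply the growth rate of each larva by an individual factor $\lambda$, its *tempo*:
$$X'(t)=\lambda f\{X(t),T(H-t)\},\qquad X(0)=\ell_0,\qquad G_\theta(\lambda):=X(H).\tag{1}$$
The measured lengths are
$$Y_i=G_\theta(\Lambda_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{2}$$
with unobserved tempos $\Lambda_i\in[\lambda_-,\lambda_+]$ and errors $\epsilon_i$. The observation model of Pigoli et al. is the degenerate case $\Lambda_i\equiv1$. We write $P_\theta$ for the distribution of $Y_i$. A scene is *admissible* if $G_\theta(\lambda_+)\le\ell^*$.

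*Sigmoidal laws.* We call $f$ *sigmoidal* if, on $\mathcal R$,
$$f(x,T)=\{m(T)-x\}\,g(x,T),\tag{3}$$
where $m>\ell^*$, $m'$ does not vanish, and $g$ is positive and analytic in $x$. The precise conditions are in (H4). The function $m$ is the asymptote of the extrapolated feeding curve. Its monotonicity corresponds to the temperature–size rule for ectotherms (Atkinson, 1994). Real larvae need not follow (3) beyond $\ell^*$.

*Experimental data.* The law $f$ and the distributions $P_\Lambda$ and $P_\epsilon$ can be studied in incubators at constant temperatures. We suppose that estimates are available, with total error
$$e_{\rm lab}=\|\widehat f-f\|_\infty+W(\widehat P_\Lambda,P_\Lambda)+W(\widehat P_\epsilon,P_\epsilon).$$
Here $W$ is the Wasserstein distance of order one, which is the $L^1$ distance between quantile functions.

### 2.2 Estimation of the hatching time

Fix $M>1$. We consider three classes $\Theta$ of scenes, all with $1/M\le H\le M$.

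- In $\Theta_{\rm BV}$, the total variation of $T$ is at most $M$.
- In $\Theta_{\rm Lip}$, the Lipschitz constant of $T$ is at most $M$.
- In $\Theta_{\rm cal}$, we have $T=Z_0+\sum_{j=1}^p\beta_jZ_j$, with known functions $Z_j$ and unknown $\beta$.

The last class covers an unknown constant temperature. It also covers a weather station record with unknown offset and slope.

Let $\mathbb P_n$ be the empirical distribution of the lengths, and let $\widehat P_\theta$ be $P_\theta$ computed from the experimental estimates. We match the whole quantile function:
$$\widehat\theta=(\widehat H,\widehat T)=\arg\min_{\theta'\in\Theta}W(\mathbb P_n,\widehat P_{\theta'}).\tag{4}$$
To ensure measurability, we take the first element of a countable dense subset of $\Theta$ that comes within $1/n$ of the infimum over that subset. Distances between scenes are measured by
$$d(\theta,\tilde\theta)=\int_0^\infty\big|T1_{[0,H]}-\tilde T1_{[0,\tilde H]}\big|\ \ge\ T_-|H-\tilde H| .$$

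## 3 Explicit demonstrations

### 3.1 First case: degree hours

Under the ADH model, $f(x,T)=k(T)f_0(x)$, where $k(T)$ is the excess of $T$ over a threshold. Then $G_\theta$ depends on the scene only through $\int_0^Hk\{T(r)\}\,dr$. Two hundred hours at five degrees above the threshold give exactly the same $P_\theta$ as one hundred hours at ten degrees above it. No sample can distinguish these scenes.

### 3.2 Second case: the classical growth curves

For real $\nu$ put $\chi(x)=\int_1^xy^{-\nu-1}dy$, and let $k>0$ be of class $C^2$. The law of Richards (1959) is
$$f(x,T)=k(T)\,\frac{\chi\{m(T)\}-\chi(x)}{\chi'(x)}.\tag{5}$$
The values $\nu=-1,0,1$ give the von Bertalanffy, Gompertz and logistic curves. If $m$ is as in (H4), this law is sigmoidal.

Set $s(r)=\int_0^rk(T)$, $A=s(H)$ and $w\{s(r)\}=\chi[m\{T(r)\}]-\chi(\ell_0)>0$. Equation (1) is linear in $\chi(X)$, and solving it gives
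$$\chi\{G_\theta(\lambda)\}-\chi(\ell_0)=\lambda\int_0^Ae^{-\lambda s}w(s)\,ds,\qquad H=\int_0^A\varphi\{w(s)\}\,ds,\tag{6}$$
where the $C^2$ function $\varphi$ is defined by $\varphi[\chi\{m(T)\}-\chi(\ell_0)]=1/k(T)$. Thus the quantiles of length form a Laplace transform of the history.

Suppose for example that the temperature is an unknown constant. Let $y_j=\chi\{G_\theta(\lambda_j)\}$ for three equally spaced tempos. Then
$$\chi\{m(T)\}=\frac{y_1y_3-y_2^2}{y_1-2y_2+y_3},\qquad e^{-(\lambda_2-\lambda_1)k(T)H}=\frac{y_3-y_2}{y_2-y_1},$$
so three quantiles give both $T$ and $H$.

Formula (6) also shows why a condition on $m$ is needed. If $m(T_1)=m(T_2)$, two constant scenes with $k(T_1)H_1=k(T_2)H_2$ are indistinguishable.

## 4 Asymptotic properties

We proceed in four steps. The first two establish identification, for sigmoidal and then for generic growth laws. The last two concern the estimator (4). Stochastic orders are uniform over true scenes in
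$$\Theta^\circ=\{\theta\in\Theta:\ G_\theta(\lambda_+)\le\ell^*-1/M\}.$$

*Step 1: Identifying the scene under a sigmoidal law.* For a general law there is no formula like (6), but the conclusion drawn from it remains true.

**Theorem 1.** *Under (H1)–(H4), if two admissible scenes satisfy $P_\theta=P_{\tilde\theta}$, then $H=\tilde H$ and $T=\tilde T$ almost everywhere.*

The range of tempos may be arbitrarily narrow, and the variation of the history may be arbitrarily large.

*Step 2: Identifying the scene under a nonparametric law.* Call $f$ *identifying* if it satisfies the conclusion of Theorem 1. For an integer $\kappa\ge1$, let $\mathcal F^\kappa$ be the set of positive functions in $C^\kappa(\mathcal R)$, with the norm topology. The next result assumes neither analyticity nor a temperature–size rule.

**Theorem 2.** *Under (H2)–(H3), the identifying laws contain a dense $G_\delta$ subset of $\mathcal F^\kappa$, for every $\kappa\ge1$.*

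The failure of the ADH model is therefore exceptional in the sense of Baire category.

*Step 3: Consistency, and estimation with an uncalibrated record.*

**Theorem 3.** *Assume (H1)–(H3) and (H5).*

*(i) Let $\Theta=\Theta_{\rm BV}$. If $f$ is identifying and $e_{\rm lab}=o_P(1)$, then $d(\widehat\theta,\theta)=o_P(1)$.*

*(ii) Let $\Theta=\Theta_{\rm cal}$ satisfy (H6). For every sigmoidal $f$, and for every $f$ in an open dense subset of $\mathcal F^\kappa$,*
$$|\widehat H-H|+|\widehat\beta-\beta|=O_P(n^{-1/2})+O(e_{\rm lab}).$$

*Step 4: Estimation with no record.*

**Theorem 4.** *Assume (H1)–(H5), let $\Theta=\Theta_{\rm Lip}$, and suppose that $e_{\rm lab}=O_P(n^{-b})$ for some $b>0$.*

*(i) There is $c>0$ such that $\widehat H-H=O_P\{(\log n)^{-c}\}$.*

*(ii) For a Richards law,*
$$\widehat H-H=O_P\{(\log\log n)^4/(\log n)^2\}.$$
*If $\epsilon_i\equiv0$, the exponent $4$ can be replaced by $2$.*

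*(iii) Take a Richards law for which $\varphi$ is not affine, and let $M$ be large enough. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\check H}\ \sup_{\theta\in\Theta^\circ}\ \Pr\nolimits_\theta\Big\{|\check H-H|\ge c\Big(\frac{\log\log n}{\log n}\Big)^2\Big\}\ge\frac12 ,$$
*where the infimum is over all estimators, including those that use the true $f$, $P_\Lambda$ and $P_\epsilon$.*

For these laws, (4) attains the exact minimax rate when there is no measurement error. Under any error distribution allowed by (H3), it attains that rate up to a factor $(\log\log n)^2$.

## 5 Conclusions

Once individual variation in speed is taken into account, one sample of feeding larvae determines its own age and thermal history. The temperature recovered is the one that the cohort experienced, including any heat shared within a larval mass.

The rates also show what an external record contributes. With no record, the hatching time is estimable, but in the worst case only slowly. With a record that fixes the history up to finitely many coefficients, the parametric rate is attained without any thermometer at the scene.

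These conclusions depend on the model. We have assumed a common hatching time, a common temperature, one tempo per larva, and the same tempo distribution at the scene as in the laboratory. Post-feeding cohorts are not covered. The constants must deteriorate as $f$ approaches an ADH law, and we have not evaluated them for any species. Rearing experiments would be needed to learn what sample sizes casework requires.

## Appendix: Assumptions

On the growth law and the sample:

**(H1)** The function $f$ is positive and belongs to $C^1(\mathcal R)$.

**(H2)** The $\Lambda_i$ are i.i.d. on $[\lambda_-,\lambda_+]$, where $0<\lambda_-<\lambda_+$. Their density is Lipschitz and positive on this interval.

**(H3)** The $\epsilon_i$ are i.i.d., independent of the tempos, and have a finite third absolute moment. They may be identically zero.

On sigmoidal laws:

**(H4)** Equation (3) holds on $\mathcal R$, with $m\in C^2(I)$, $\min m>\ell^*$ and $m'\ne0$ on $I$. There is a complex neighbourhood $\Omega$ of $J=[\ell_0,\max m]$ such that $g\in C^2(\Omega\times I)$ is holomorphic in $x$ and positive for real $x$.

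On the experimental estimates and the calibration class:

**(H5)** The estimate $\widehat f$ is positive and Lipschitz, and $\widehat P_\Lambda$ is supported in a fixed compact subset of $(0,\infty)$.

**(H6)** The functions $Z_0,\dots,Z_p$ belong to $C^1[0,M+1]$, and $Z_1,\dots,Z_p$ are linearly independent on $[0,1/M]$. The vector $\beta$ ranges over a compact convex set on which $Z_0+\sum_j\beta_jZ_j$ takes values in the interior of $I$.

## Supplementary Material: proofs

The positive constants $c$ and $C$ may change from line to line. They may depend on the model, on $M$ and on the bound $V$ introduced below, but not on the scene or on $\lambda$. We use three classical facts (Ransford, 1995; DeVore and Lorentz, 1993).

- *Two-constants theorem.* Let $E$ be holomorphic with $|E|\le C$ on a domain. If its boundary values are at most $\delta$ in modulus on a set of harmonic measure $\omega(\cdot)$, then $|E|\le\delta^\omega C^{1-\omega}$.
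- *Jackson's theorem.* A 1-Lipschitz function on a bounded interval is within $C/N$ of a polynomial of degree at most $N$.
- *Bernstein's theorems.* A function that is holomorphic and bounded by one on a fixed neighbourhood of an interval is, on the interval, within $Ce^{-cN}$ of a polynomial of degree at most $N$. A polynomial of degree at most $N$ that is bounded by one on the interval is bounded by $C^N$ on any fixed compact set.

### S.1 Preliminary bounds

This subsection does not use (H4). Since $f>0$, the function $G_\theta$ is strictly increasing. For bounded durations and tempos, Gronwall's inequality gives
$$|G^f_\theta(\lambda)-G^{\tilde f}_{\tilde\theta}(\tilde\lambda)|\le C\{\|f-\tilde f\|_\infty+d(\theta,\tilde\theta)+|\lambda-\tilde\lambda|\},\tag{S1}$$
where $C$ does not depend on $\tilde f$. By Helly's selection theorem, each class $\Theta$ is compact for $d$.

Choose $\xi_0>0$ such that $|\mathbb Ee^{i\xi\epsilon}|\ge1/2$ for $|\xi|\le\xi_0$. For such $\xi$,
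$$\big|\mathbb Ee^{i\xi G_\theta(\Lambda)}-\mathbb Ee^{i\xi G_{\tilde\theta}(\Lambda)}\big|\le2\xi_0W(P_\theta,P_{\tilde\theta}).\tag{S2}$$
These characteristic functions are entire, so $P_\theta$ determines the distribution of $G_\theta(\Lambda)$. Comparing quantiles, we obtain
$$P_\theta=P_{\tilde\theta}\iff G_\theta=G_{\tilde\theta}\ \text{ on }[\lambda_-,\lambda_+].\tag{S3}$$

Let $F_\theta$ be the distribution function of $P_\theta$. By (H3),
$$\mathbb EW(\mathbb P_n,P_\theta)\le n^{-1/2}\int\{F_\theta(1-F_\theta)\}^{1/2}\le Cn^{-1/2}.$$
By (S1) and coupling, $W(\widehat P_{\theta'},P_{\theta'})\le Ce_{\rm lab}$ for all $\theta'\in\Theta$. The definition (4) now gives
$$W(P_{\widehat\theta},P_\theta)\le2W(\mathbb P_n,P_\theta)+Ce_{\rm lab}+1/n=O_P(n^{-1/2})+O(e_{\rm lab}).\tag{S4}$$

### S.2 Physiological time

Assume (H4). Put $k(T)=g\{m(T),T\}$ and $U=m(I)$, and define
$$F\{x,m(T)\}=\{m(T)-x\}\,g(x,T)/k(T),\qquad\tau\{m(T)\}=1/k(T).$$
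Thus $F(x,u)=(u-x)\bar g(x,u)$ with $\bar g(u,u)=1$, and $F_u(u,u)=1$.

Given an admissible scene, let $s(r)=\int_0^rk(T)$, $A=s(H)$ and $u\{s(r)\}=m\{T(r)\}$. The variable $s$ runs backwards from the time of collection. Equation (1) becomes
$$x'(s)=-\lambda F\{x(s),u(s)\},\tag{S5}$$
with $x(A)=\ell_0$. The pair $(A,u)$ determines the scene, because
$$r(s)=\int_0^s\tau(u),\qquad H=r(A).\tag{S6}$$
We write $G(\lambda)=x_\lambda(0)$ for all $\lambda>0$. It agrees with $G_\theta$ for $\lambda\le\lambda_+$, and larger values of $\lambda$ serve only as a mathematical device.

An *input* is a right-continuous function $u:[0,a]\to U$ such that $a$ and the total variation of $u$ are at most $V$. We consider only solutions of (S5) with $x(a)\in J$. For $\lambda>0$ they stay in $J$ on $[0,a]$. Along such a solution put
$$\Pi_\lambda(s)=\exp\Big\{\lambda\int_0^sF_x(x,u)\Big\},\qquad\text{so that}\qquad\frac{\partial x(r)}{\partial x(s)}=\frac{\Pi_\lambda(s)}{\Pi_\lambda(r)}.$$
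If $x(a)$ and $u$ depend on a parameter, and a dot denotes the derivative with respect to it, variation of constants gives
$$\dot x(0)=\Pi_\lambda(a)\dot x(a)+\lambda\int_0^a\Pi_\lambda(s)F_u\{x(s),u(s)\}\dot u(s)\,ds.\tag{S7}$$

Shrink $\Omega$ to a convex neighbourhood of $J$ on which $\operatorname{Re}\bar g>0$, and define
$$\Phi_u(x)=(x-u)\exp\int_u^x\frac{1/\bar g(y,u)-1}{y-u}\,dy,\qquad B(x,u)=\log\Phi_u'(x).$$
The singularity of the integrand is removable. After shrinking $\Omega$ again, both functions are bounded, holomorphic in $x$ and uniformly Lipschitz in $u$. They satisfy
$$F\Phi_u'=-\Phi_u,\qquad\Phi_u(u)=0,\qquad\Phi_u'(u)=1,$$
and $\Phi_u'>0$ for real $x$. Differentiating the first identity gives $FB_x=-(1+F_x)$. Hence, while the input is constant,
$$\frac d{ds}\Phi_u(x)=\lambda\Phi_u(x),\qquad\frac d{ds}B(x,u)=\lambda(1+F_x).\tag{S8}$$

The *step approximation* of an input takes the value $u_i=u(s_i)$ on $[s_i,s_{i+1})$, where $s_i=ia/N$. As $N\to\infty$ it converges in $L^1$. For fixed $\lambda$, the corresponding solutions and functions $\Pi_\lambda$ therefore converge uniformly. For the step input, with $x_i=x(s_i)$, (S8) gives
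$$\log\{e^{\lambda s_j}\Pi_\lambda(s_j)\}=B(x_j,u_j)-B(x_0,u_0)+\sum_{i<j}\{B(x_{i+1},u_i)-B(x_{i+1},u_{i+1})\}.\tag{S9}$$

**Lemma 1.** *(a) For all $\lambda>0$ we have $c\le e^{\lambda s}\Pi_\lambda(s)\le C$. Consequently, two distinct solutions with the same input satisfy*
$$c\le e^{\lambda(a-s)}\frac{x(s)-y(s)}{x(a)-y(a)}\le C.$$

*(b) For fixed $x(a)$, the map $\lambda\mapsto x_\lambda(s)$ extends holomorphically to a fixed sector $|\arg\lambda|<c$, with values in a fixed compact subset of $\Omega$.*

*(c) If $u$ is $V$-Lipschitz, then $|x_\lambda(s)-u(s)|\le C\{e^{-c\lambda(a-s)}+1/\lambda\}$.*

*Proof.* (a) The right side of (S9) is bounded by $C(1+V)$. Let $N\to\infty$. The second claim follows from the mean value theorem.

(b) Let $\lambda=\rho e^{i\alpha}$ and $z=x_\lambda-x_\rho$. As long as $|z|$ is small,
$$z'=-\rho F_x(x_\rho,u)z+\rho\,O(|\alpha|+|z|^2),\qquad z(a)=0.$$
Variation of constants and (a) give $|z(s)|\le C_1(|\alpha|+\sup_{[s,a]}|z|^2)$. If $|\alpha|$ is small, continuity then yields $|z|\le2C_1|\alpha|$ on all of $[0,a]$. Holomorphic dependence on $\lambda$ is standard.

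(c) Solve $x'=-\lambda\bar g\,(u-x)$ as a linear equation, with $c\le\bar g\le C$. This expresses $x(s)$ as a weighted average. The value $x(a)$ has weight at most $e^{-c\lambda(a-s)}$, and the values $u(r)$, $r>s$, have weight density at most $C\lambda e^{-c\lambda(r-s)}$. ∎

### S.3 The inverse problem

For $\gamma\ge1$, let $\mathcal M_\gamma$ be the set of functions $\widehat\mu(\lambda)=\int e^{-\lambda t}\mu(dt)$, $\lambda>\gamma$, where $\mu$ is a real measure on $[0,\infty)$ with
$$\|\widehat\mu\|:=\int e^{-\gamma t}|\mu|(dt)<\infty .$$
This is a Banach algebra under pointwise multiplication. By the Banach–Alaoglu theorem, its closed balls are compact for pointwise convergence. By the Hahn–Banach theorem, a convex set that is closed for this convergence contains all pointwise averages of its elements.

Let $E$ be holomorphic on $|z|<2\varrho$ and real on the real axis. Cauchy's coefficient bounds show that, for $z\in\mathcal M_\gamma$ with $\|z\|\le\varrho$,
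$$\|E(z)-E(0)\|\le\sup|E|\cdot\|z\|/\varrho .\tag{S10}$$

Call an input *$\gamma$-slow* if its variation on every closed subinterval of length at most $1/\gamma$ is at most $\eta$. The number $\eta$ is fixed in the next lemma. Let $y_\lambda$ be the solution started at equilibrium, $y_\lambda(a)=u(a)$. Along this solution put
$$K(\lambda,s)=e^{\lambda s}\Pi_\lambda(s)F_u\{y_\lambda(s),u(s)\}.$$

**Lemma 2.** *There are $\eta,c_0,C_0>0$, depending only on $F$ and $V$, such that the following hold for every $\gamma$-slow input.*

*(a) The function $\lambda\mapsto y_\lambda(0)$ lies in $\mathcal M_\gamma$ and has norm at most $C$. If $u$ is $V$-Lipschitz, its measure is an atom at zero plus a density bounded by $Ce^{\gamma t}$.*

*(b) At every continuity point $s$ of $u$, the function $K(\cdot,s)$ lies in the compact convex set*
$$\mathcal K=\{k_0+E:\ k_0\in[c_0,C_0],\ \|E\|\le c_0/4\}.$$

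*Proof.* In this proof the constants do not depend on $\eta$, $\gamma$ or $N$. Choose $\varrho$ so that every $\Phi_u$ has a holomorphic inverse $\Psi_u:\{|z|<2\varrho\}\to\Omega$ with $\Psi_u(0)=u$. Since $\Phi_u$ is increasing for real $x$, we have $\Psi_u\{\Phi_u(x)\}=x$ whenever $x\in J$ and $|\Phi_u(x)|<2\varrho$.

Consider first the step approximation, and put
$$y_j=y_\lambda(s_j),\qquad z_j=\Phi_{u_j}(y_j),\qquad\Delta_j=|u_{j+1}-u_j|,\qquad E_j=(\Phi_{u_j}-\Phi_{u_{j+1}})\circ\Psi_{u_{j+1}}.$$
Then $z_N=0$ and $\sup|E_j|\le C\Delta_j$. Slowness gives
$$\sum_{i\ge j}e^{-\gamma(s_{i+1}-s_j)}\Delta_i\le\int_{(s_j,a]}e^{-\gamma(r-s_j)}|du|(r)\le2\eta .$$

Suppose that $z_{j+1},\dots,z_N$, as functions of $\lambda$, lie in $\mathcal M_\gamma$ and have norm at most $\varrho$. By (S8), $z_i=e^{-\lambda a/N}\{z_{i+1}+E_i(z_{i+1})\}$ for $j\le i<N$. Hence
$$z_j=\sum_{i=j}^{N-1}e^{-\lambda(s_{i+1}-s_j)}E_i(z_{i+1}).\tag{S11}$$
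By (S10), $\|z_j\|\le C\eta$, which is at most $\varrho$ if $\eta$ is small. Downward induction proves this bound for all $j$. In particular, $y_0=\Psi_{u_0}(z_0)$ has norm at most $C$.

Now apply (S9) to the solution $y_\lambda$. Each term on its right side is a holomorphic function of one $z_i$, and the suprema of these functions sum to at most $C(1+V)$. By (S10), the right side is a real constant bounded by $C$ plus an element of norm at most $C\eta$. Likewise $\|F_u(y_j,u_j)-1\|\le C\eta$. Exponentiating and multiplying, we find that $K(\cdot,s_j)$ is within $C\eta$ of a constant in a fixed interval $[c_0,C_0]$. For small $\eta$ it therefore lies in $\mathcal K$. Letting $N\to\infty$ and using compactness proves (b) and the first claim of (a).

Finally let $u$ be $V$-Lipschitz. The measures of the $z_j$ are supported on the multiples of $a/N$. For $z=\widehat\mu$ of this kind, put $[z]=\sup_te^{-\gamma t}|\mu(\{t\})|$. Since $[z\tilde z]\le[z]\,\|\tilde z\|$, the proof of (S10) also gives $[E(z)-E(0)]\le\sup|E|\cdot[z]/\varrho$. In (S11), the terms $E_i(0)$ contribute atoms at distinct points. Therefore
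$$[z_j]\le C\max_i\Delta_i+C\eta\max_i[z_i].$$
For small $\eta$ it follows that $[z_0]\le Ca/N$, and then $[y_0-u(0)]\le Ca/N$. The weighted measure of $y_0-u(0)$ thus gives mass at most $C(l+a/N)$ to any interval of length $l$. Its weak limit has a density bounded by $C$. ∎

From now on, constants may also depend on $\gamma$. We record a consequence of part (b).

Let $K$ be any measurable kernel with $K(\cdot,s)\in\mathcal K$ for almost every $s$, and let $h$ be bounded and measurable. The atom at zero of $K(\cdot,s)$ is $K_\infty(s)=\lim_{\lambda\to\infty}K(\lambda,s)$. It satisfies $K_\infty(s)\ge3c_0/4$ and $\|K(\cdot,s)-K_\infty(s)\|\le c_0/4$. By averaging,
$$\widehat\sigma(\lambda):=\int_0^ae^{-\lambda s}K(\lambda,s)h(s)\,ds$$
belongs to $\mathcal M_\gamma$, and $\sigma$ differs from $K_\infty h\,ds$ by a measure of norm at most $(c_0/4)\int_0^ae^{-\gamma s}|h|$. Hence
$$\int_{[0,a)}e^{-\gamma s}|\sigma|(ds)\ge\frac{c_0}2\int_0^ae^{-\gamma s}|h(s)|\,ds.\tag{S12}$$

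The next lemma is a quantitative form of the local uniqueness theorem for Laplace transforms used by Simon (1999, Theorem A.2.2).

**Lemma 3.** *Let $R\ge1$ and $a\le V$. Suppose that $\|\widehat\mu\|\le C$ and that $|\widehat\mu(\lambda)|\le Ce^{-\lambda a}$ for $\gamma<\lambda\le R$. Put $E(\lambda)=\int_{[0,a)}e^{\lambda(a-s)}\mu(ds)$. Then*
$$|E(\lambda)-E(0)|\le C|\lambda|R^{-1/2}\quad\text{for }|\lambda|\le R^{1/2},\qquad\int_0^a\mu([0,s])^2ds\le CR^{-1/2}.$$
*In particular, if the hypothesis holds for all $\lambda>\gamma$, then $\mu$ vanishes on $[0,a)$.*

*Proof.* For $\lambda>\gamma$, the integral of $e^{\lambda(a-s)}$ against $|\mu|$ over $[a,\infty)$ is at most $e^{\gamma a}\|\widehat\mu\|$. Hence the entire function $E$ is bounded by $C$ on $[0,R]$. It is also bounded by $C$ on $\operatorname{Re}\lambda\le0$, and by $Ce^{aR}$ on $|\lambda|\le R$.

Consider either of the two quarter discs of radius $R$ in the right half-plane. The map $\lambda\mapsto(\lambda/R)^2$ sends it to a half disc. So the harmonic measure of the arc is at most $(4/\pi)\arctan(|\lambda|^2/R^2)$, and the two-constants theorem gives $|E(\lambda)|\le C\exp(2a|\lambda|^2/R)$. Thus $E$ is bounded on $|\lambda|\le R^{1/2}$, and Schwarz's lemma gives the first claim.

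By Fubini's theorem,
$$E(\lambda)-E(0)=\lambda\int_0^ae^{\lambda(a-s)}\mu([0,s])\,ds.$$
Taking $\lambda=i\xi$ shows that the Fourier transform of $\mu([0,s])1_{[0,a)}(s)$ is bounded by $C\min(R^{-1/2},|\xi|^{-1})$. Plancherel's theorem gives the second claim. ∎

**Proposition 1.** *Let $u$ and $v$ be $\gamma$-slow inputs on $[0,a]$. Let $x_\lambda$ and $\tilde x_\lambda$ be corresponding solutions, whose values at $a$ may depend arbitrarily on $\lambda$. If $R\ge1$ and*
$$|x_\lambda(0)-\tilde x_\lambda(0)|\le e^{-\lambda a}\quad\text{for }\gamma<\lambda\le R,$$
*then $\int_0^a|u-v|\le CR^{-1/4}$.*

*Proof.* Let $y_\lambda$ and $\tilde y_\lambda$ be the solutions started at equilibrium. By Lemma 2(a),
$$\widehat\mu(\lambda):=\tilde y_\lambda(0)-y_\lambda(0)\tag{S13}$$
has norm at most $C$. By Lemma 1(a) and the hypothesis, $|\widehat\mu(\lambda)|\le Ce^{-\lambda a}$ on $(\gamma,R]$. Lemma 3 gives $\int_0^a|\mu([0,s])|\,ds\le CR^{-1/4}$.

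The inputs $u+t(v-u)$, $0\le t\le1$, are all $\gamma$-slow. Let $\bar K$ be the average of their kernels over $t$. Then $\bar K(\cdot,s)\in\mathcal K$ for almost every $s$. Integrating (S7) over $t$, we obtain, for all $\lambda>\gamma$,
$$\widehat\mu(\lambda)/\lambda=\widehat\sigma(\lambda)+O(e^{-\lambda a}),\qquad\widehat\sigma(\lambda)=\int_0^ae^{-\lambda s}\bar K(\lambda,s)(v-u)(s)\,ds.$$
The left side is the transform of $\mu([0,s])\,ds$ and lies in $\mathcal M_\gamma$. By the last claim of Lemma 3, $\sigma(ds)=\mu([0,s])\,ds$ on $[0,a)$. Now apply (S12). ∎

### S.4 Proof of Theorem 1

Represent the two scenes by $(A,u)$ and $(\tilde A,v)$, with $A\le\tilde A$. By (S3) and Lemma 1(b), $x_\lambda(0)=\tilde x_\lambda(0)$ for all $\lambda>0$.

Let $s_*$ be the largest number in $[0,A]$ such that $u=v$ almost everywhere on $[0,s_*]$. Uniqueness for (S5) gives $x_\lambda(s_*)=\tilde x_\lambda(s_*)$ for all $\lambda>0$.

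Suppose that $s_*<A$. Both inputs are right-continuous and of bounded variation. Their variations on $[s_*,s_*+a]$ are therefore at most $\eta$ for some $a>0$. Apply Proposition 1 on this interval with $\gamma=1$, and let $R\to\infty$. It follows that $u=v$ almost everywhere on $[s_*,s_*+a]$, which contradicts the choice of $s_*$.

Thus $s_*=A$ and $\tilde x_\lambda(A)=\ell_0$. Since $F>0$ near $\ell_0$, we have $\tilde x_\lambda(s)>\ell_0$ for every $s<\tilde A$. Hence $\tilde A=A$, and (S6) completes the proof. ∎

### S.5 Proof of Theorem 2

For an integer $M\ge2$, let $\mathcal B_M$ be the set of $f\in\mathcal F^\kappa$ that have two admissible scenes in $\Theta_{\rm BV}$ with $d(\theta,\tilde\theta)\ge1/M$ and $G_\theta=G_{\tilde\theta}$ on $[\lambda_-,\lambda_+]$. By compactness and (S1), $\mathcal B_M$ is closed. By (S3), every law that is not identifying belongs to some $\mathcal B_M$.

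Put $m(T)=\ell^*+1+T_+-T$. Given $f$, approximate $\log[f(x,T)/\{m(T)-x\}]$ in $C^\kappa(\mathcal R)$ by polynomials $q$. The laws $\{m(T)-x\}e^{q(x,T)}$ are sigmoidal and converge to $f$. By Theorem 1 they lie outside $\mathcal B_M$.

Each $\mathcal B_M$ is therefore nowhere dense. Since $\mathcal F^\kappa$ is open in a Banach space, Baire's theorem completes the proof. ∎

### S.6 Proof of Theorem 3

(i) Let $\theta_j\in\Theta^\circ$ and $\tilde\theta_j\in\Theta$ satisfy $W(P_{\theta_j},P_{\tilde\theta_j})\to0$. Any subsequential limits satisfy $P_\theta=P_{\tilde\theta}$. By (S3) both are admissible, so they are equal. By compactness, $d(\theta_j,\tilde\theta_j)\to0$. The claim now follows from (S4).

(ii) Identify a scene with the vector $(H,\beta)$. We show that every sigmoidal $f$ has a $C^1$ neighbourhood on which
$$|\theta-\tilde\theta|\le C\,W(P_\theta,P_{\tilde\theta})\qquad\text{for }\theta\in\Theta^\circ,\ \tilde\theta\in\Theta .$$
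By S.5, the union of these neighbourhoods meets $\mathcal F^\kappa$ in an open dense set. Together with (S4), this proves (ii).

Suppose that there is no such neighbourhood. Then there are laws $f_j\to f$ in $C^1$ and scenes $\theta_j\ne\tilde\theta_j$, with $\theta_j\in\Theta^\circ$ for the law $f_j$, whose distributions under $f_j$ are at distance $o(|\theta_j-\tilde\theta_j|)$. Pass to a subsequence. As in (i), Theorem 1 and (H6) show that both scenes converge to the same $\theta\in\Theta^\circ$. We may also assume that the normalised differences converge to a unit vector $(\dot H,\dot\beta)$. Dots now denote derivatives in this direction.

Near $(f,\theta)$ the solutions stay below $\ell^*$, and $\partial_\theta G^f_\theta(\lambda)$ is jointly continuous in $(f,\theta,\lambda)$. Dividing (S2) by $|\theta_j-\tilde\theta_j|$ and taking limits gives
$$\mathbb E\{\dot G(\Lambda)e^{i\xi G(\Lambda)}\}=0$$
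for $0<|\xi|\le\xi_0$, and hence for all $\xi$. Since $G$ is injective on $[\lambda_-,\lambda_+]$, $\dot G$ vanishes there. By (S7),
$$\int_0^A\Pi_\lambda(s)F_u(x_\lambda,u)\,\dot u\,ds+\Pi_\lambda(A)F\{\ell_0,u(A)\}\dot A=0.\tag{S14}$$
By Lemma 1(b), this identity extends to all $\lambda>0$.

The input $u$ is Lipschitz, and hence $\gamma$-slow for some $\gamma$. Lemma 1(a) gives $|x_\lambda(s)-y_\lambda(s)|\le Ce^{-\lambda(A-s)}$. Replacing $x_\lambda$ by $y_\lambda$ thus changes both $\log\Pi_\lambda(s)$ and $F_u$ by $O(e^{-\lambda(A-s)})$. It therefore changes the integrand in (S14) by $O(e^{-\lambda A})$, and so
$$\int_0^Ae^{-\lambda s}K(\lambda,s)\dot u(s)\,ds=O(e^{-\lambda A}).$$
Lemma 3 and (S12) give $\dot u=0$, and then (S14) gives $\dot A=0$.

By (S6), $\dot r=0$ and $\dot H=0$. Differentiating $u(s)=m[T\{r(s)\}]$ gives $\sum_j\dot\beta_jZ_j=0$ on $[0,H]$, so $\dot\beta=0$. This contradicts the fact that $(\dot H,\dot\beta)$ is a unit vector. ∎

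### S.7 Proof of Theorem 4

**Lemma 4.** *Let $S\subset[-C,C]$ be an interval of length at least $c$, and let $\sigma$ be a signed measure on $S$ of total variation at most $C$. Suppose that $|\int e^{\zeta t}\sigma(dt)|\le C\delta$ for all $\zeta$ in a fixed nondegenerate segment of $\mathbb C$. Then, for small $\delta$, there is an integer*
$$N=N(\delta)\asymp\frac{\log(1/\delta)}{\log\log(1/\delta)}$$
*such that $|\int q\,d\sigma|\le e^{-N}\sup_S|q|$ for all polynomials $q$ of degree at most $N$.*

*Proof.* Apply the two-constants theorem in a large disc slit along the segment. It bounds the transform by $C\delta^{c_1}$ on the unit disc, for some $c_1>0$. Cauchy's estimates give $|\int t^jd\sigma|\le Cj!\,\delta^{c_1}$.

By Bernstein's growth bound, the coefficients of $q$ are at most $C^N\sup_S|q|$. Hence $|\int q\,d\sigma|\le C^NN!\,\delta^{c_1}\sup_S|q|$. It suffices to take $N=\lfloor(c_1/2)\log(1/\delta)/\log\log(1/\delta)\rfloor$. ∎

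By (S4), with probability tending to one, $W(P_{\widehat\theta},P_\theta)\le n^{-c}$ for some $c>0$. For (i) and (ii) it is thus enough to bound $|H-\tilde H|$ when $\theta\in\Theta^\circ$, $\tilde\theta\in\Theta$ and $W(P_\theta,P_{\tilde\theta})\le\delta=n^{-c}$.

By the argument in S.6(i), $d(\theta,\tilde\theta)\to0$ uniformly as $\delta\to0$. In particular, $\tilde\theta$ is admissible for small $\delta$. From here on the two scenes play symmetric roles. We represent them by $(A,u)$ and $(\tilde A,v)$ with $c\le A\le\tilde A$, and put $D=\tilde G-G$. By Lemma 1(b) and Montel's theorem, $D\to0$ on compact subsets of the sector, uniformly over the scenes.

*Removing the measurement error.* On $[\lambda_-,\lambda_+]$ we have
$$G'(\lambda)=\int_0^A\Pi_\lambda(s)F(x_\lambda,u)\,ds\ge c.$$
Hence $G^{-1}$ is holomorphic on a convex neighbourhood of $G([\lambda_-,\lambda_+])$ of fixed width. On this neighbourhood let $Q$ be the primitive of $D\circ G^{-1}$ that vanishes at $G(\lambda_-)$. Let $S$ be the real neighbourhood of half that width. For small $\delta$, $S$ contains $\tilde G([\lambda_-,\lambda_+])$, and $|Q''|\le1$ on $S$.

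Let $\sigma$ be the distribution of $\tilde G(\Lambda)$ minus that of $G(\Lambda)$. Taylor's formula gives
$$\int Q\,d\sigma=\mathbb E\big[Q\{\tilde G(\Lambda)\}-Q\{G(\Lambda)\}\big]\ge\tfrac12\,\mathbb ED(\Lambda)^2 .$$
By (S2), Lemma 4 and Bernstein's approximation theorem, the left side is at most $Ce^{-cN(\delta)}$. The function $D$ is Lipschitz and the density of $\Lambda$ is bounded below. Therefore
$$\sup_{[\lambda_-,\lambda_+]}|D|\le\delta_1,\qquad\text{where }\log(1/\delta_1)\asymp\log n/\log\log n .\tag{S15}$$
If $\epsilon\equiv0$, then $W(P_\theta,P_{\tilde\theta})=\mathbb E|D(\Lambda)|$, and we may take $\delta_1=C\delta^{1/2}$ instead.

*Proof of (i).* Slit the sector along $[\lambda_-,\lambda_+]$. By Harnack's inequality, the harmonic measure of the slit at a real point $\lambda\ge1$ is at least $c\lambda^{-C_2}$ for some $C_2$. Put
$$R=c_2\{\log(1/\delta_1)\}^{1/(1+C_2)}.$$
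If $c_2$ is small, the two-constants theorem gives $|D(\lambda)|\le e^{-R}e^{-\lambda A}$ for $1\le\lambda\le R$. Both inputs are $\gamma$-slow for a fixed $\gamma$. Proposition 1 with $a=A$ gives
$$\int_0^A|u-v|\le CR^{-1/4}.$$

It remains to bound $\tilde A-A$. Take $\lambda=R^{1/4}$, and let $\mu$ be as in (S13). By Lemma 2(a), $\mu$ is an atom at zero plus a density bounded by $Ce^{\gamma s}$. With $E$ as in Lemma 3, it follows that
$$e^{\lambda A}\widehat\mu(\lambda)=E(\lambda)+O(1/\lambda),\qquad E(-\lambda)=O(1/\lambda).$$
Lemma 3 gives $E(\lambda)-E(-\lambda)=O(\lambda R^{-1/2})$. Hence $e^{\lambda A}\widehat\mu(\lambda)=O(R^{-1/4})$.

On the other hand,
$$-\widehat\mu(\lambda)=\{y_\lambda(0)-G(\lambda)\}-D(\lambda)+\{\tilde G(\lambda)-\tilde y_\lambda(0)\}.$$
Since $u(A)-\ell_0\ge c$, Lemma 1(a) shows that the first term is at least $ce^{-\lambda A}$. By Lemma 1(a) and (c), the last term is at most $Ce^{-\lambda A}\{e^{-c\lambda(\tilde A-A)}+1/\lambda\}$ in absolute value. For large $R$ these bounds force $e^{-c\lambda(\tilde A-A)}$ to be bounded below. Thus $\tilde A-A\le CR^{-1/4}$.

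By (S6), $|H-\tilde H|\le CR^{-1/4}$. Together with (S15), this proves (i).

*Proof of (ii).* Use the functions $w$ and $\tilde w$ of (6), which are uniformly Lipschitz and bounded away from zero. Extend $w$ by the constant $w(A)$ to $[0,\tilde A]$. Put $h=\tilde w-w$ and $\Delta=\tilde A-A$. By (6), (S15) and Lemma 4, with $N=N(\delta_1)$,
$$\Big|\int_0^{\tilde A}qh+\int_A^{\tilde A}qw\Big|\le e^{-N}\sup_{[0,\tilde A]}|q|\qquad\text{if }\deg q\le N.\tag{S16}$$

We first show that $\Delta\le CN^{-2}$, and may assume that $\Delta>0$. For $1\le j\le N$, let $q$ be the derivative of $(s-\tilde A)(s/\tilde A)^j$. Integration by parts gives $|\int qh|\le Cj^{-2}$. With $t=s/\tilde A$ we have
$$q=t^j-j(1-t)t^{j-1}.$$
So $|q|\le1$, and $q\ge1/2$ on $[A,\tilde A]$ provided that $j\le\tilde A/(4\Delta)$. For every such $j$, (S16) gives $\Delta\le Cj^{-2}$.

Take the largest such $j$. If $j<N$, then $\Delta\le C\Delta^2$, which is impossible because $\Delta\to0$. Thus $\Delta\le CN^{-2}$.

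Now (S16) and Jackson's theorem give
$$\Big|\int_0^{\tilde A}\psi h\Big|\le C(N^{-1}\|h\|_2+N^{-2})$$
for every $\psi$ with bounded Lipschitz norm. The choice $\psi=h$ gives $\|h\|_2\le C/N$. The choice $\psi=\int_0^1\varphi'(w+th)\,dt$ then gives
$$|\tilde H-H|=\Big|\int_0^{\tilde A}\psi h+\int_A^{\tilde A}\varphi(w)\Big|\le CN^{-2}.$$
Finally, $N(\delta_1)\asymp\log n/(\log\log n)^2$ in general, and $N(\delta_1)\asymp\log n/\log\log n$ if $\epsilon\equiv0$. This proves (ii).

*Proof of (iii).* We use moment matching, a standard device for lower bounds (see Lepski et al., 1999). Choose a constant temperature in the interior of $I$ whose value $w_0$ satisfies $\varphi''(w_0)\ne0$. Choose $H$ so small that $G(\lambda_+)<\ell^*$. For large $M$, this scene satisfies all the inequalities defining $\Theta^\circ$ strictly.

Keep $A$ fixed and put $\tilde w=w_0+h$, where
$$h(s)=c_3N^{-1}\sin^3\alpha\,\cos\{(N+4)\alpha\},\qquad s=A(1-\cos\alpha)/2,\quad0\le\alpha\le\pi .$$
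Then $|h'|\le Cc_3$ and $\|h\|_2\asymp1/N$. For small $c_3$ and large $N$, the new scene lies in $\Theta^\circ$.

If $\deg q<N$, then $q(s)\sin^4\alpha$ is a cosine polynomial of degree less than $N+4$. Hence $\int qh\,ds=0$. In particular $\int h=0$, so Taylor's formula for $\varphi$ gives
$$|\tilde H-H|\ge cN^{-2}.$$
Expanding $e^{-\lambda s}$ in (6) and using the same orthogonality gives $|D|+|D'|\le C^N/N!$ on $[\lambda_-,\lambda_+]$.

We have $G'\ge c$, the derivative $G''$ is bounded, and the density of $\Lambda$ is Lipschitz. So the densities of $G(\Lambda)$ and $\tilde G(\Lambda)$ differ by at most $C^N/N!$ on their common support, and the endpoints of their supports differ by at most the same amount. Their total variation distance is therefore at most $C^N/N!$. Adding an independent error cannot increase it.

Take $N=\lceil2\log n/\log\log n\rceil$. Then $nC^N/N!\to0$, so the total variation distance between the two $n$-sample distributions tends to zero. Under at least one of the two scenes, any estimator therefore errs by at least $|\tilde H-H|/2$ with probability at least $1/2-o(1)$. ∎
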